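# Hidden multistability in the absolutely unstable phase of large complex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\gg1$ damped degrees of freedom coupled by a smooth, homogeneous and isotropic Gaussian field with a non-zero solenoidal part. This model has a phase of 'absolute instability', in which a typical realization has no stable equilibrium. We ask whether that property survives a small change of the interactions, and we prove that it does not. Everywhere in this phase, a typical realization acquires exponentially many well-separated, linearly stable equilibria under a suitably chosen perturbation, whose $C^1$ norm can be made arbitrarily small once $N$ is large. We bound the growth rate of their number from both sides by explicit positive constants. For purely solenoidal interactions the bounds coincide and equal the annealed complexity of all equilibria. In contrast, on the stable side of the May–Wigner threshold, a typical realization keeps a unique equilibrium, which is stable, under every sufficiently small perturbation.

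**Significance.** The number of unstable directions is the usual measure of how unstable an equilibrium is. For large non-gradient systems it can be misleading, because a positive fraction of unstable directions may be removed by a vanishingly small, finely tuned change of the couplings. In the minimal Gaussian model, the whole phase without stable equilibria lies arbitrarily close to exponential multistability.

*Keywords:* complex systems | stability | robustness | random matrices

---

May's criterion [1] decides the stability of an equilibrium of a large random system by locating the right edge of the spectrum of a random matrix. Fyodorov and Khoruzhenko [2] placed this criterion in a nonlinear model, and found exponentially many equilibria, on average, beyond May's threshold. Ben Arous, Fyodorov and Khoruzhenko [3] then sorted these equilibria by their instability index, the fraction of unstable directions. They found that a non-gradient system which crosses the threshold first enters a phase of absolute instability, where typically no equilibrium is stable. Later work has compared mean and typical counts, rigorously for a spherical model [4] and by the replica method for the present one [5].

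These counts treat the interactions as known exactly. It is natural to ask how far an absolutely unstable system is from a system with stable equilibria. For a symmetric Jacobian, each eigenvalue with a macroscopic positive value is an obstacle that no small perturbation can remove. Non-gradient Jacobians are far from symmetric, and we shall see that they behave differently.

The closest earlier results concern a single matrix or operator. Finding the nearest stable matrix is an established numerical problem [6]. Vanishing perturbations can change the limiting spectrum of non-normal matrices [7]. Normal operators can be norm limits of nilpotent ones, and slowly varying weighted shifts are close to normal [8, 9]. Klartag's waist inequality [10], applied to the coefficients of the characteristic polynomial, puts a complex Ginibre matrix within Frobenius distance $1+o(1)$ of a nilpotent one.

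Our question needs more. The perturbation must be real, small in operator norm, and must control every eigenvalue. Above all, we must find exponentially many points at which it can be applied in a *typical* realization of the nonlinear system, which a mean count cannot do.

### Model assumptions

We use the model of ref. [3], with time rescaled so that the interaction field and its Jacobian have norms of order one:

$$\dot x=F(x)=-mx+f(x),\qquad f=-\nabla V+g,\qquad g_i=\frac1{\sqrt N}\sum_{j}\frac{\partial A_{ij}}{\partial x_j}.\tag{1}$$

Here $x\in\mathbb R^N$, and $V$ and $A$ are independent centered Gaussian fields with

$$\langle V(x)V(y)\rangle=\frac{\tau}{4N}\Gamma_V(|x-y|^2),\qquad 
\langle A_{ij}(x)A_{kl}(y)\rangle=\frac{1-\tau}{4N}\Gamma_A(|x-y|^2)(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}).$$

Each profile has the form $\Gamma(t)=\int_0^\infty e^{-ut}dG(u)$ with $\Gamma''(0)=1$, where $G$ is a finite measure, independent of $N$, with finite moments of all orders. The two profiles are otherwise arbitrary. The relaxation strength $m>0$ and the potentiality $\tau\in[0,1)$ are fixed as $N\to\infty$.

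For $m<1$ the mean number of equilibria grows at the rate $\Sigma_{eq}(m)=\frac12(m^2-1)-\ln m$ [2]. The phase of absolute instability [3] is

$$0<m<1,\qquad 0\le\tau<\tau_0(m)=-\frac{(1-m)^2}{2(1-m+\ln m)}.\tag{2}$$

### Distance to stability

A real matrix is *stable* if all its eigenvalues have negative real part, and an equilibrium is stable if its Jacobian is. Let $d(M)$ be the distance from $M$ to the real stable matrices in the operator norm $\|\cdot\|$.

To leading order, the Jacobian of $F$ is $X-s$. The scalar $s$ is Gaussian with mean $m$ and variance $\tau/N$, and $X$ belongs to the real elliptic ensemble,
$$\langle X_{ij}X_{kl}\rangle=N^{-1}(\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk}).$$
The eigenvalues of $X$ fill the ellipse $\mathcal E$ with half-axes $1\pm\tau$, with uniform law $\mu_{eq}$. Thus $X-s$ becomes stable when $s$ passes the *vertex* $1+\tau$.

We show in Proposition 1 that $d(X-s)\to0$ exactly when $s$ has reached the *focus* $2\sqrt\tau$. Between focus and vertex the instability index is positive, yet the distance to stability vanishes.

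### Stable equilibria of nearby systems

An *$\varepsilon$-perturbation* of Eq. 1 is a system $\dot x=F(x)+p(x)$ with $p$ smooth and
$$\sup_x|p(x)|+\sup_x\|Dp(x)\|\le\varepsilon .$$
The field $p$ may depend on the realization of $f$. Let $\mathcal N_{\varepsilon,\delta}$ be the largest number of stable equilibria, at mutual distances at least $\delta$, that an $\varepsilon$-perturbation can have.

Let $\mu_{sc}$ be the semicircle law on the focal segment $[-2\sqrt\tau,2\sqrt\tau]$, understood as the point mass at $0$ if $\tau=0$. Write $\Phi(z)=\int\ln|z-w|\,d\mu_{eq}(w)$, and let $\Phi_{sc}$ be the same potential for $\mu_{sc}$. For $\tau>0$ put

$$S(s)=\Phi(s)-\frac{(s-m)^2}{2\tau}-\ln m,\qquad S_{sc}(s)=\Phi_{sc}(s)-\frac{(s-m)^2}{2\tau}-\ln m .$$

Let $s_0$ be the largest zero of $S_{sc}$ in $[2\sqrt\tau,\infty)$. In the phase given by Eq. 2, define

$$\Sigma_-=S(s_0)=\Sigma_{eq}(m)-\frac{1+\tau}{2\tau}\Big(\frac{s_0}{1+\tau}-m\Big)^2,\tag{3}$$

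and for every $m<1$ define

$$\Sigma_+=\max_{s\ge2\sqrt\tau}S(s)=\Sigma_{eq}(m)-\frac{1+\tau}{2\tau}\Big(\frac{2\sqrt\tau}{1+\tau}-m\Big)_+^2 .\tag{4}$$

If $\tau\le m^2$, then $s_0=m+\tau/m$ and

$$\Sigma_-=\Sigma_{eq}(m)-\frac{\tau(1-m^2)^2}{2(1+\tau)m^2}.\tag{5}$$

For $\tau=0$ we set $s_0=m$ and $\Sigma_\pm=\Sigma_{eq}(m)$.

An event has *overwhelming probability* if its probability is at least $1-e^{-cN}$ for large $N$. The constant $c>0$ may depend on everything except $N$.

**Theorem 1.** *Let $(m,\tau)$ satisfy Eq. 2. Then $\Sigma_->0$. For every $\gamma>0$ there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$ and all sufficiently small $\varepsilon>0$, with overwhelming probability*

$$\Sigma_--\gamma\ \le\ \frac1N\ln\mathcal N_{\varepsilon,\delta}\ \le\ \Sigma_++\gamma .$$

*For any fixed $k$, the lower bound is attained by a perturbation whose derivatives up to order $k$ are all bounded by $\varepsilon$.*

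Neither the growth rate nor the separation deteriorates as $\varepsilon\to0$. For $\tau=0$ the theorem determines the rate exactly. This is the case in which the phase diagram of ref. [3] has no stable equilibria at any $m<1$.

On the other side of the threshold nothing of the kind happens.

**Theorem 2.** *Let $m>1$ and $0\le\tau<1$. There is $\varepsilon>0$ such that, with overwhelming probability, every $\varepsilon$-perturbation has exactly one equilibrium, and this equilibrium is stable.*

The upper rate $\Sigma_+$ is itself an annealed complexity. Let $\mathcal N^{near}_\varepsilon$ be the number of equilibria $x_*$ of the unperturbed system with $d(DF(x_*))\le\varepsilon$.

**Theorem 3.** *Let $0<m<1$ and $0<\tau<1$. The upper and lower limits of $N^{-1}\ln\langle\mathcal N^{near}_\varepsilon\rangle$ as $N\to\infty$ both tend to $\Sigma_+$ as $\varepsilon\to0$.*

### Discussion

A gradient system passes at $m=1$ directly from one stable equilibrium to exponentially many, on average [3]. Theorems 1 and 2 show that a typical non-gradient system does the same if vanishing perturbations are allowed. Absolute stability is a property of a whole neighborhood of the system, of a size independent of $N$. Absolute instability is not.

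The bound on $Dp$ is what gives Theorem 1 its content, since any equilibrium can be stabilized by a perturbation that is only uniformly small. The perturbations we construct are finely tuned. We do not claim that a random perturbation has the same effect, or that the new equilibria have large basins of attraction.

Two questions remain open. We obtain no rate at which $\varepsilon$ may decay with $N$. Also, for $\tau>0$ our two bounds differ, and the true rate presumably depends on $\Gamma_V$ and $\Gamma_A$. For comparison, the replica formula of ref. [5] for the typical total number of equilibria contains a profile-dependent number $v\in[0,1]$. It reduces to Eq. 5 at the least favorable value $v=1$.

### Materials and Methods

The lower bound has three steps.

First, we reorder the Schur form of $X$ so that each of many diagonal blocks is almost normal and carries a copy of the elliptic law. We then replace each block by a tridiagonal matrix with real spectrum. Reordered Schur forms of Gaussian matrices were used in ref. [11], and tapered shifts come from operator approximation theory [8, 9].

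Second, we look for points with $s\ge2\sqrt\tau$. Put $L(x)=m|x|^2/2+V(x)$, so that $F=-\nabla L+g$, and let $x(h)$ minimize $L(x)-h\cdot x$. The Hessian at $x(h)$ is non-negative, and this is precisely the focal condition. A convexity argument shows that the Hessian has no outliers. Hessians at ground states were studied by other means in refs. [12, 13], and convexity in the disorder was exploited in ref. [14].

Third, $x(h)$ is an equilibrium if $g(x(h))=h$. We solve this equation approximately by a second moment argument in $g$. Second moments of zero counts appear in refs. [4, 15]. Here the map $h\mapsto x(h)$ may be discontinuous, so we bound the two-point density by a sum over a one-parameter family, as in universal coding [16].

The upper bounds count approximate equilibria by volume. The passage from exact to approximate zeros follows the idea of strong topological trivialization [17].

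---

# Supplementary Information

## 1. Preliminaries

Constants $C,c>0$ do not depend on $N$. "With high probability" means with probability tending to one. We write $M^\circ$ for the traceless part of $M$.

Besides Gaussian concentration, we use the following known results.

**(K1)** The eigenvalue distribution of $X$ converges in probability to $\mu_{eq}$ [18], and $\|X\|\le3$ with high probability. For each $r>0$ there is $c>0$ such that, with high probability, the least singular value of $X-z$ exceeds $c$ for all $z$ at distance at least $r$ from $\mathcal E$ [19].

**(K2)** For $x+iy\in\mathcal E$ and $|\zeta|\ge\sqrt\tau$,
$$\Phi(x+iy)=\frac{x^2}{2(1+\tau)}+\frac{y^2}{2(1-\tau)}-\frac12,\qquad \Phi_{sc}\Big(\zeta+\frac\tau\zeta\Big)=\ln|\zeta|+\frac\tau2\operatorname{Re}\zeta^{-2}.$$
On the boundary of $\mathcal E$ and outside it, $\Phi=\Phi_{sc}$ [20].

**(K3)** Put $\ell_\eta(M)=\frac1{2N}\ln\det(M^TM+\eta^2)$. For real $s$ and $\eta>0$, $\ell_\eta(X-s)$ converges in probability to a number $\Phi_\eta(s)$, and $\Phi_\eta\downarrow\Phi$ as $\eta\downarrow0$. This expresses the fact that the $*$-limit of $X$ has Brown measure $\mu_{eq}$ [21]. By Dini's theorem, $\Phi_\eta\to\Phi$ locally uniformly.

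**(K4)** If complex matrices satisfy $\|T_n\|\le1$ and $\|T_nT_n^*-T_n^*T_n\|\to0$, then there are normal matrices $M_n$ with $\|T_n-M_n\|\to0$ [22].

**(K5)** If a random vector $Y$ has a log-concave density with respect to the law of a Gaussian vector $Y_0$, then $\langle\varphi(Y-\langle Y\rangle)\rangle\le\langle\varphi(Y_0-\langle Y_0\rangle)\rangle$ for every convex $\varphi$ [23].

**The exponents.** Let $\tau>0$. By (K2), $S$ is strictly concave, and
$$S(s)=\Sigma_{eq}(m)-\frac{1+\tau}{2\tau}\Big(\frac s{1+\tau}-m\Big)^2\qquad(|s|\le1+\tau).$$
The function $S_{sc}$ is strictly concave on $[2\sqrt\tau,\infty)$. If $m\ge\sqrt\tau$, it vanishes together with its derivative at $m+\tau/m$. The derivative of $S_{sc}(2\sqrt\tau)$ in $m$ is $-(m-\sqrt\tau)^2/(\tau m)$, so $S_{sc}(2\sqrt\tau)>0$ when $m<\sqrt\tau$. Hence $s_0$ always exists, and $S_{sc}$ is negative and decreasing beyond it.

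For $m<1$, the function $S_{sc}=S$ decreases on $[1+\tau,\infty)$, and Eq. 2 says that $S(1+\tau)<0$. Under Eq. 2 we therefore have $s_0<1+\tau$. For $s=\zeta+\tau/\zeta$ with $\sqrt\tau<\zeta<1$,
$$(\Phi-\Phi_{sc})'(s)=s\Big(\frac1{1+\tau}-\frac1{\zeta^2+\tau}\Big)<0 .$$
Since $\Phi-\Phi_{sc}$ vanishes at $1+\tau$, we obtain
$$\Sigma_-=\Phi(s_0)-\Phi_{sc}(s_0)>0 .\tag{6}$$
Eq. 6 also holds for $\tau=0$.

**The Jacobian.** Let $J=Df(x)$ and $\epsilon_N=(1-\tau)/N$. Differentiating the covariances gives
$$N\langle J_{ij}J_{kl}\rangle=(1+\epsilon_N)\delta_{ik}\delta_{jl}+(\tau-\epsilon_N)(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl}).$$
Thus $J-m=J^\circ-s$, where $s$ is Gaussian with mean $m$ and variance $\tau(N+2)/N^2$, and is independent of $J^\circ$.

The laws of $J^\circ$ and $X^\circ$ differ only in that the $N(N-1)/2$ antisymmetric coordinates have their variance multiplied by $1+2/N$. The second moment of the density ratio is $(1-4/N^2)^{-N(N-1)/4}$, which stays bounded. Hence
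$$\Pr\{J^\circ\in\mathcal B\}\le C\Pr\{X^\circ\in\mathcal B\}^{1/2}.\tag{7}$$
Since $X-X^\circ$ is a vanishing scalar, (K1) and (K3) hold for $J^\circ$. Eq. 7 likewise compares $Dg(x)$ with $\sqrt{1-\tau}\,Y^\circ$, where $Y$ is a real Ginibre matrix.

The function $N\ell_\eta$ is Lipschitz in the Frobenius norm with constant $\sqrt N/(2\eta)$. By concentration, for $j=1,2$ and uniformly for bounded $s$,
$$\big\langle e^{jN\ell_\eta(J^\circ-s)}\big\rangle\le e^{jN\Phi_\eta(s)+o(N)}.\tag{8}$$

**Regularity.** With overwhelming probability,
$$\|D^j\nabla V(x)\|+\|D^jg(x)\|\le C\sqrt{\ln(2+|x|)}\qquad(x\in\mathbb R^N,\ j=0,1,2).\tag{9}$$
Indeed, by the spectral representation, each fixed-order derivative of $\nabla V$ or $g$, evaluated on unit vectors, has variance at most $C/N$. By the inequalities of Dudley and Borell, the supremum of the left side over a unit ball exceeds $C+t$ with probability at most $e^{-cNt^2}$. Now cover the ball of radius $2^i$ by $(3\cdot2^i)^N$ unit balls and sum over $i$. The same argument gives Eq. 9 almost surely with a random constant.

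Let $\Omega$ be the event in Eq. 9. On $\Omega$, all points with $|F(x)|\le1$ lie in a fixed ball, and $DF$ and $D^2F$ are bounded within distance one of that ball.

## 2. The focus of the ellipse

Let $\mathcal F$ be the set of real matrices with spectrum in $[-2\sqrt\tau,2\sqrt\tau]$.

**Proposition 1.** *Let $0\le\tau<1$.*

*(a) The operator-norm distance from $X$ to $\mathcal F$ tends to zero in probability. The same holds for $J^\circ$.*

*(b) For $s<2\sqrt\tau$ and $K>0$ there is $\varepsilon>0$ such that, for large $N$,*
$$\Pr\{\|J^\circ\|\le K,\ d(J^\circ-s)\le\varepsilon\}\le e^{-cN^2}.$$
*The same holds for $X$.*

*Proof of (a). Step 1: one normal matrix.* Let $T_n$ be the $n\times n$ weighted shift with weights $(1-|2j/n-1|)^{1/2}$, $1\le j<n$. Its commutator with $T_n^*$ has norm at most $2/n$. By (K4), $T_n$ is within $o(1)$ of a normal matrix $M_n$, which we may take to be a contraction.

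The normalized trace of a word with $k$ letters $T_n$ and $l$ letters $T_n^*$ vanishes if $k\ne l$, and tends to $1/(k+1)$ if $k=l$. Hence the eigenvalue distribution of $M_n$ tends to the uniform law on the unit disc. The normal matrix $M_n+\tau M_n^*$ therefore has spectrum in $\mathcal E$, with limiting distribution $\mu_{eq}$.

This matrix is within $o(1)$ of $T_n+\tau T_n^*$. The latter is tridiagonal and has the same characteristic polynomial as the Hermitian matrix $\sqrt\tau(T_n+T_n^*)$, so its spectrum lies in the focal segment.

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and add a zero row and column for odd sizes. This gives, in every size, a real normal matrix with spectrum in $\mathcal E$, limiting distribution $\mu_{eq}$, and distance $o(1)$ from $\mathcal F$.

*Step 2: all normal matrices.* We claim that every sequence of real normal matrices with limiting distribution $\mu_{eq}$, and spectrum within $o(1)$ of $\mathcal E$, is within $o(1)$ of $\mathcal F$. By Step 1, it suffices to show that two such sequences of equal sizes $n$ are orthogonally conjugate up to $o(1)$.

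First project the eigenvalues onto $\mathcal E$, and project those with $|\operatorname{Im}z|\le r$ onto the real axis. For large $n$ the real eigenvalues now have gaps at most $2r$, and one of them is within $r$ of $0$. If $n$ is odd, move that one to $0$ and set it aside. Merge the remaining real eigenvalues in consecutive pairs.

Let $r\to0$ slowly. At a cost $o(1)$, each matrix is now determined up to orthogonal conjugation by $\lfloor n/2\rfloor$ points in the closed upper half $\mathcal E^+$ of the ellipse. The empirical measures $\nu_1,\nu_2$ of the two point sets tend to the uniform law $\nu$ on $\mathcal E^+$.

Fix $r>0$. Let $P$ be a non-empty subset of the first point set, and let $P^r$ be its $r$-neighborhood in $\mathcal E^+$. Unless $P^{2r}=\mathcal E^+$, some point of $\mathcal E^+$ is at distance $3r/2$ from $P$, and then $\nu(P^{2r})\ge\nu(P^r)+c(r)$. Convergence in the Lévy–Prokhorov metric gives, uniformly in such $P$,
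$$\nu_1(P)\le\nu(P^r)+o(1)\le\nu(P^{2r})-c(r)+o(1)\le\nu_2(P^{3r}).$$
If $P^{2r}=\mathcal E^+$, the inequality $\nu_1(P)\le\nu_2(P^{3r})$ is trivial. Hall's theorem now matches the two point sets with displacements at most $3r$, which proves the claim.

*Step 3: the Schur form.* Fix $k$. Assign each real eigenvalue of $X$, and each conjugate pair, independently and uniformly to one of $k$ groups. With high probability each group has $(1+o(1))N/k$ eigenvalues, with distribution close to $\mu_{eq}$.

Take the real Schur decomposition $X=O(\Lambda+U)O^T$ with the eigenvalues ordered group by group. Here $\Lambda$ is block diagonal with blocks of size 1 or 2, and $U$ is strictly block upper triangular. The Jacobian of this change of variables is the product of $|z-z'|$ over pairs of eigenvalues in different blocks, whatever their order [24]. The density of $X$ is proportional to
$$\exp\Big[-\frac N{2(1-\tau^2)}\big(\|\Lambda\|_F^2+\|U\|_F^2-\tau\operatorname{Tr}\Lambda^2\big)\Big].$$

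Consequently, given the ordered eigenvalues, the free entries of $U$ are independent centered Gaussians of variance $(1-\tau^2)/N$. The part of $U$ inside one group is a conditional expectation of a full square Gaussian matrix. Its norm is therefore at most $2k^{-1/2}+o(1)$ with high probability.

Consider next a block of $\Lambda$ with eigenvalues $a\pm iy$. It is the sum of the scalar $a$, an antisymmetric matrix of norm $\omega$, and a traceless symmetric matrix of norm $u$, where $\omega^2=y^2+u^2$. Its squared Frobenius norm is $2a^2+2y^2+4u^2$, and Lebesgue measure is proportional to $u\,du\,d\omega\,da$. So the conditional density of $u$ is proportional to
$$u\,(y^2+u^2)^{-1/2}\,e^{-2Nu^2/(1-\tau^2)} .$$
The middle factor is decreasing, so $\Pr\{u>t\}\le e^{-2Nt^2}$. The block is within $2u$ of a real normal matrix with the same eigenvalues. All blocks can therefore be made normal at a cost $o(1)$.

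Make them normal, and delete the entries of $U$ inside the groups. The result is block upper triangular with $k$ normal diagonal blocks. By (K1), Step 2 applies to each of these blocks. All the changes are block diagonal, so $\operatorname{dist}(X,\mathcal F)\le2k^{-1/2}+o(1)$ with high probability. Since $k$ is arbitrary, (a) follows for $X$, and Eq. 7 gives it for $J^\circ$.

*Proof of (b).* Let $\mathcal S$ be the set of real matrices of norm at most $K+1$ with spectrum in $\operatorname{Re}z\le s$. Let $\Delta$ be $N^{-1/2}$ times the Frobenius distance from $J^\circ$ to $\mathcal S$. We claim that, for some $\varepsilon\in(0,1)$, $\Delta>2\varepsilon$ with high probability.

Otherwise (K1) provides, along a subsequence, matrices $M_N\in\mathcal S$ with $N^{-1}\operatorname{Tr}M_N^j\to\int z^jd\mu_{eq}$ for every $j$. The functions $N^{-1}\operatorname{Tr}(z-M_N)^{-1}$ are analytic and locally uniformly bounded in $\operatorname{Re}z>s$. For large real $z$ they converge to $\Phi'(z)=\Phi_{sc}'(z)$. By Vitali's theorem, $\Phi_{sc}'$ then continues analytically across $2\sqrt\tau$. This is impossible, because $\Phi_{sc}''(z)$ is unbounded as $z\downarrow2\sqrt\tau$.

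Concentration now gives $\Pr\{\Delta\le\varepsilon\}\le e^{-cN^2}$, and the event in (b) implies $\Delta\le\varepsilon$. The proof for $X$ is identical. ∎

## 3. Upper bounds, and the proofs of Theorems 2 and 3

For a Borel set $\mathcal B$ of matrices put
$$Q_\eta(\mathcal B)=m^{-N}\big\langle e^{N\ell_\eta(J-m)}\,\mathbf 1\{J-m\in\mathcal B\}\big\rangle,$$
and let $\mathcal B^\theta$ be the closed $\theta$-neighborhood of $\mathcal B$ in the operator norm.

**Proposition 2.** *Fix $\eta,\delta,\theta>0$. Let $n$ be the largest number of points, at mutual distances at least $\delta$, at which $|F|\le\varepsilon$ and $DF\in\mathcal B$. If $\varepsilon$ is small enough, independently of $N$ and $\mathcal B$, then $\langle n\mathbf 1_\Omega\rangle\le e^{N\theta}Q_\eta(\mathcal B^\theta)$.*

*Proof.* Put $r=\sqrt\varepsilon$. Around each of the points $x_i$ take the ellipsoid
$$\{x_i+y:\ |DF(x_i)y|^2+\eta^2|y|^2\le r^2\}.$$
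Its volume is $|B_r|e^{-N\ell_\eta(DF(x_i))}$, where $B_r$ is a ball of radius $r$. The ellipsoids are disjoint when $2r/\eta<\delta$.

On $\Omega$, Taylor's formula shows that throughout the $i$-th ellipsoid
$$|F|\le r':=r+\varepsilon+Cr^2/\eta^2,\qquad\|DF-DF(x_i)\|\le Cr/\eta,$$
and that $\ell_\eta(DF)$ varies by at most $Cr/\eta^2$. For small $r$ it follows that
$$n\mathbf 1_\Omega\le\frac{e^{N\theta}}{|B_{r'}|}\int\mathbf 1\{|F(x)|\le r'\}\,e^{N\ell_\eta(DF(x))}\,\mathbf 1\{DF(x)\in\mathcal B^\theta\}\,dx .$$
Take the average. By homogeneity we may replace $(f(x),Df(x))$ with $(f(0),Df(0))$. Finally, $\int\mathbf 1\{|f(0)-mx|\le r'\}\,dx=m^{-N}|B_{r'}|$. ∎

Let $b(M)$ be the infimum over $\operatorname{Re}z\ge0$ of the least singular value of $M-z$. The function $b$ is 1-Lipschitz, and it is positive exactly on the stable matrices.

**Proposition 3.** *Fix $K>0$.*

*(a) Let $m<1$ and $\gamma>0$. There are $\eta,\beta>0$ such that $Q_\eta(\{\|M\|\le K,\ d(M)\le2\beta\})\le e^{N(\Sigma_++\gamma)}$ for large $N$.*

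*(b) Let $m>1$. There are $\eta,\beta>0$ such that $Q_\eta(\{\|M\|\le K,\ b(M)\le2\beta\})\le e^{-cN}$ for large $N$.*

*Proof.* Write $J-m=J^\circ-s$. In both cases $|s|\le K$ and $\|J^\circ\|\le2K$. If $\tau=0$, then $s=m$, and the integrations over $s$ below are absent.

(a) Fix $s_1<2\sqrt\tau$. Since $d(J^\circ-s)$ is non-increasing in $s$, Proposition 1(b) shows that for small $\beta$ the range $s\le s_1$ contributes at most $e^{CN-cN^2}$. By Eq. 8, the exponential rate of the remaining range is at most
$$\max_{s_1\le s\le K}\Big[\Phi_\eta(s)-\frac{(s-m)^2}{2\tau}-\ln m\Big].$$
This is less than $\Sigma_++\gamma$ when $\eta$ is small and $s_1$ is close to $2\sqrt\tau$.

(b) For $m>1$ we have $m+\tau/m>1+\tau$, and $S$ attains its maximum, zero, only at that point. Fix $s_1$ strictly between $1+\tau$ and $m+\tau/m$. For small $\eta$, the range $s\le s_1$ contributes an exponentially small amount, by Eq. 8.

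By (K1) and concentration, there are $\beta,c_1>0$ with $\Pr\{b(J^\circ-s_1)\le2\beta\}\le e^{-c_1N}$. Moreover, $b(J^\circ-s)$ is non-decreasing in $s$. By the Cauchy–Schwarz inequality and Eq. 8, the range $s>s_1$ has exponential rate at most
$$\max_{|s|\le K}(\Phi_\eta-\Phi)(s)-c_1/2,$$
which is negative for small $\eta$. ∎

**Upper bound in Theorem 1.** At a stable equilibrium of an $\varepsilon$-perturbation we have $|F|\le\varepsilon$ and $d(DF)\le\varepsilon$. On $\Omega$ we also have $\|DF\|\le C$ there. Propositions 2 and 3(a) give $\langle\mathcal N_{\varepsilon,\delta}\mathbf 1_\Omega\rangle\le e^{N(\Sigma_++\gamma/2)}$ for small $\varepsilon$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** Propositions 2 and 3(b) give $\varepsilon\in(0,\beta)$ such that, with overwhelming probability, $b(DF)>\beta$ wherever $|F|\le\varepsilon$. Every equilibrium of every $\varepsilon$-perturbation is then stable, and so has local degree $(-1)^N$. By Eq. 9, the degree of $F+p$ on a large ball is also $(-1)^N$. Hence there is exactly one equilibrium. ∎

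**Proof of Theorem 3.** The Kac–Rice formula [2, 3] reads
$$\langle\mathcal N^{near}_\varepsilon\rangle=m^{-N}\big\langle|\det(J-m)|\,\mathbf 1\{d(J-m)\le\varepsilon\}\big\rangle .$$
By Cauchy–Schwarz, the event $\|J-m\|>K$ contributes at most $e^{CN-cK^2N}$ for large $K$. Since $|\det M|\le e^{N\ell_\eta(M)}$, Proposition 3(a) gives the upper bound.

For the lower bound, take a compact interval $I\subset(2\sqrt\tau,\infty)$. By Proposition 1(a), with high probability $d(J^\circ-s)\le\varepsilon$ for all $s\in I$. The function $z\mapsto\int_I\ln|z-s|\,ds$ is continuous, so (K1) gives
$$\frac1N\int_I\ln|\det(J^\circ-s)|\,ds\to\int_I\Phi(s)\,ds$$
in probability. By Jensen's inequality in $s$, the exponential rate of $\langle\mathcal N^{near}_\varepsilon\rangle$ is at least
$$\min_I\Phi-\max_I\frac{(s-m)^2}{2\tau}-\ln m .$$
Let $I$ shrink to the maximizer in Eq. 4. ∎

## 4. Ground states of the gradient part

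By Eq. 9, the function $L(x)-h\cdot x$ attains its minimum for every $h$. The minimizer is unique for almost every $h$, because the Legendre transform of $L$ is differentiable almost everywhere. Let $x(h)$ be a measurable choice of minimizer, and put $H(h)=\nabla^2L(x(h))\ge0$.

**Proposition 4.** *Let $h$ be independent of $V$ and have a density. Put $H=H(h)$ and $s=N^{-1}\operatorname{Tr}H$. There is a coupling with a GOE matrix $W$, normalized to have limiting spectrum $[-2,2]$, such that with high probability*
$$\|H-s+\sqrt\tau\,W\|=o(1),\qquad 2\sqrt\tau-o(1)\le s\le s_0+o(1).$$

*Proof.* For $\tau=0$ we have $H=m$, so let $\tau>0$. Let $\mathcal K$ be the set of $x$ such that
$$V(x+y)-V(x)-y\cdot\nabla V(x)+m|y|^2/2\ge0\quad\text{for all }y.\tag{10}$$
A point $x$ is a minimizer for $h$ exactly when $x\in\mathcal K$ and $\nabla L(x)=h$. If $w$ is the density of $h$, the area formula gives, for $\psi\ge0$,
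$$\int w(h)\psi(H(h))\,dh=\int_{\mathcal K}w(mx+\nabla V(x))\,\psi(\nabla^2L(x))\det\nabla^2L(x)\,dx .$$
Take the average, use homogeneity, and integrate over $x$. We find that $H$ has the density
$$m^{-N}\det H\cdot\Pr\{0\in\mathcal K\mid\nabla^2L(0)=H\}\tag{11}$$
with respect to the Gaussian law of $\nabla^2L(0)$. This density vanishes unless $H\ge0$, and it is invariant under orthogonal conjugation.

It is also log-concave. Conditionally on $\nabla^2L(0)=H$, the field $V$ is an affine function of $H$ plus a Gaussian field whose law does not depend on $H$. Eq. 10 is a countable family of affine inequalities on $V$. By Prékopa's theorem, the probability of any finite subfamily is log-concave in $H$, and so is the decreasing limit. Finally, the determinant is log-concave on non-negative matrices.

By invariance, $\langle H\rangle$ is a scalar matrix. Applying (K5) to $\varphi(M)=\|M^\circ\|$ gives
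$$\langle\|H^\circ\|\rangle\le\langle\|(\nabla^2V(0))^\circ\|\rangle=2\sqrt\tau+o(1).\tag{12}$$

By Eq. 11 and Cauchy–Schwarz, an event of Gaussian probability $P$ has probability at most $e^{CN}P^{1/2}$ for $H$. A fixed deviation of the eigenvalue distribution of the traceless part from $\mu_{sc}$ has Gaussian probability at most $e^{-cN^2}$. Hence the eigenvalue distribution of $H^\circ$ tends to $\mu_{sc}$. In particular $\|H^\circ\|\ge2\sqrt\tau-o(1)$ with high probability, and Eq. 12 then forces $\|H^\circ\|\to2\sqrt\tau$ in probability.

The ordered eigenvalues of $H^\circ$ are therefore uniformly within $o(1)$ of the quantiles of $\mu_{sc}$. The same is true of $-\sqrt\tau\,W$. Both matrices have Haar distributed eigenvectors, and using the same eigenvectors gives the coupling. The inequality $H\ge0$ gives the lower bound on $s$.

If the eigenvalues of $H^\circ$ are this close to the quantiles and $s\ge s_0+r$, then $\det H=e^{N\Phi_{sc}(s)+o(N)}$, uniformly in $s$. By Eq. 11, this event has probability at most $e^{NS_{sc}(s_0+r)+o(N)}$, which tends to zero for each $r>0$. ∎

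## 5. The lower bound in Theorem 1

Assume Eq. 2 and fix $\gamma>0$. It suffices to prove the bound with $3\gamma$ in place of $\gamma$.

**The solenoidal field.** For $y=x-x'$ and $t=|y|^2$,
$$\langle g(x)g(x')^T\rangle=\frac{1-\tau}{4N^2}\Big[-2(N-1)\Gamma_A'(t)\,I+4\Gamma_A''(t)\,(yy^T-tI)\Big].$$
Since $t\Gamma_A''(t)\le|\Gamma_A'(0)|$, we have, uniformly in $x,x'$ and in operator norm,
$$\langle g(x)g(x')^T\rangle=\sigma^2\big[\rho(t)I+O(1/N)\big],\qquad\rho(t)=\frac{\Gamma_A'(t)}{\Gamma_A'(0)},\qquad\sigma^2=\frac{(1-\tau)(N-1)|\Gamma_A'(0)|}{2N^2}.\tag{13}$$
The vector $g(x)$ has law $\mathsf N(0,\sigma^2I)$ and is independent of $Dg(x)$. Also $0<\rho\le1$, and as $t\to0$ and $N\to\infty$,
$$2N\sigma^2(1-\rho(t))\sim(1-\tau)t .\tag{14}$$

**Sensitivity of the ground state.** Since $s_0<1+\tau$, there is $y_0>0$ such that $s_0+iy_0$ lies on the boundary of $\mathcal E$. By (K2),
$$\Phi_{sc}(s_0+iy_0)=\Phi(s_0+iy_0)=\Phi(s_0)+\frac{y_0^2}{2(1-\tau)}.$$
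Eq. 6 therefore becomes
$$\Sigma_-=\frac12\int\ln\Big(1+\frac{y_0^2}{(s_0-\lambda)^2}\Big)d\mu_{sc}(\lambda)-\frac{y_0^2}{2(1-\tau)}.$$

For $\beta>0$, call $h$ *regular* if $|h|\le2\sigma\sqrt N$, the bounds on $\nabla V$ in Eq. 9 hold, and
$$\frac1{2N}\ln\det\big(I+y_0^2(H(h)+\beta)^{-2}\big)-\frac{(1+2\beta)y_0^2}{2(1-\tau)}\ge\Sigma_--\gamma .\tag{15}$$
This property depends only on $h$ and $V$. The determinant decreases with the eigenvalues of $H(h)$. By Proposition 4 and monotone convergence, we can fix $\beta$ so small that an independent $h\sim\mathsf N(0,\sigma^2I)$ is regular with high probability.

For $0\le q<1$, let $\pi_q$ be the Gaussian density of a pair $(h,h')$ with marginals $\mathsf N(0,\sigma^2I)$ and cross-covariance $q\sigma^2I$. Put $\kappa^2=N\sigma^2(1-q^2)$.

**Proposition 5.** *There is $q_0<1$, independent of $N$, with the following property. If $q_0\le q<1$ and $(h,h')\sim\pi_q$ is independent of $V$, then*
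$$\Pr\big\{h\text{ regular},\ (1-\tau)|x(h')-x(h)|^2\le(1+\beta)\kappa^2\big\}\le e^{-N(\Sigma_--\gamma)} .$$

*Proof.* Write $h'=qh+\kappa z$, where $z\sim\mathsf N(0,I/N)$ is independent of $(h,V)$. Put $v=x(h')-x(h)$ and $H=H(h)$.

On the event in question, the identity $\nabla L(x(h))=h$ and Eq. 9 give $|x(h)|\le C$. Taylor's formula then gives $|h'-h-Hv|\le C|v|^2$. Since $|v|^2$ and $1-q$ are both at most $C\kappa^2$, we obtain $|\kappa z-Hv|\le C\kappa^2$. Using $H\ge0$,
$$|(H+\beta)^{-1}z|\le|v|/\kappa+C\kappa/\beta .$$
For $q$ close enough to 1, this implies $(1-\tau)|(H+\beta)^{-1}z|^2\le1+2\beta$.

Conditionally on $(h,V)$,
$$\Big\langle\exp\Big(-\frac{Ny_0^2}2|(H+\beta)^{-1}z|^2\Big)\Big\rangle_z=\det\big(I+y_0^2(H+\beta)^{-2}\big)^{-1/2}.$$
Markov's inequality and Eq. 15 give the result. ∎

**First moment.** Let $\theta\in(0,1/2)$ and $a=\sqrt{1-\theta^2}$, and let $\phi$ be the density of $\mathsf N(0,\theta^2\sigma^2I)$. Call $h$ *good* if it is regular and
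$$|h-a\,g(x(h))|\le2\theta\sigma\sqrt N,\qquad d\big(DF(x(h))\big)\le\theta .$$
Since $F(x(h))=g(x(h))-h$, every good $h$ satisfies
$$|F(x(h))|+d\big(DF(x(h))\big)\le C_0\theta,\tag{16}$$
with $C_0$ independent of $\theta$. Define a random measure and its total mass by
$$d\lambda(h)=\phi\big(h-a\,g(x(h))\big)\,\mathbf 1\{h\text{ good}\}\,dh,\qquad Z=\lambda(\mathbb R^N).$$

Given $V$ and $h$, the point $x(h)$ is fixed. The pair $(g,Dg)$ at that point is distributed as a pair $(g_0,G_0)$ with independent entries $g_0$ and $G_0$, and its law does not depend on the point. By Fubini's theorem, $\langle Z\rangle$ is the probability of the conditions defining goodness in the following experiment. We take
$$h=ag_0+\theta g_1,$$
where $g_1$ is a copy of $g_0$ and $V,g_0,g_1,G_0$ are independent, and the Jacobian is $-H(h)+G_0$.

In this experiment $h\sim\mathsf N(0,\sigma^2I)$. So, with high probability, $h$ is regular and $|h-ag_0|\le2\theta\sigma\sqrt N$. For the last condition, Eq. 7 lets us replace $G_0$ by $\sqrt{1-\tau}\,Y^\circ$, with $Y$ an independent Ginibre matrix. By Proposition 4, the Jacobian is then within $o(1)$ of
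$$\sqrt\tau\,W+\sqrt{1-\tau}\,Y-s,\qquad s\ge2\sqrt\tau-o(1).$$
The sum of the first two terms has the law of $X$. By Proposition 1(a), the distance to stability is $o(1)$ with high probability. Hence
$$\langle Z\rangle\to1 .\tag{17}$$

**Second moment.** Fix $V$ and regular $h,h'$, and put $x=x(h)$, $x'=x(h')$. The average over $g$ of
$$\phi(h-ag(x))\,\phi(h'-ag(x'))$$
is a centered Gaussian density evaluated at $(h,h')$. Its marginals are $\mathsf N(0,\sigma^2I)$, and its cross-covariance is $a^2\langle g(x)g(x')^T\rangle$.

Let $j=\lfloor N\rho(|x-x'|^2)\rfloor$ and $q_j=a^2j/N$. By Eq. 13, the covariance matrix of this density differs from that of $\pi_{q_j}$ by at most $C\sigma^2/N$ in norm. Both matrices are at least $\theta^2\sigma^2I$, and $|h|^2+|h'|^2\le8N\sigma^2$. So the log-determinants and the quadratic forms each differ by a bounded amount, and
$$\big\langle\phi(h-ag(x))\,\phi(h'-ag(x'))\big\rangle_g\le C_\theta\,\pi_{q_j}(h,h').\tag{18}$$
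The index $j$ depends on $(V,h,h')$, but it takes only $N+1$ values. Summing over them gives
$$\langle Z^2\rangle\le C_\theta\sum_{j=0}^N\iint\pi_{q_j}=C_\theta(N+1).\tag{19}$$

**Close pairs.** Let $Z_\delta$ be the $\lambda\otimes\lambda$ measure of the set of pairs with $|x(h)-x(h')|\le2\delta$. Suppose that $\delta$ and $\theta$ are both smaller than a suitable constant $\delta_0$, and that $N$ is large. For such pairs $q=q_j$ is as close to 1 as we wish, and $q\le\rho(|x-x'|^2)$. By Eq. 14,
$$(1-\tau)|x-x'|^2\le\Big(1+\frac\beta2\Big)2N\sigma^2(1-q)=\Big(1+\frac\beta2\Big)\frac{2\kappa^2}{1+q}\le(1+\beta)\kappa^2 .$$
Using Eq. 18, and Proposition 5 for each $j$, we obtain
$$\langle Z_\delta\rangle\le C_\theta(N+1)\,e^{-N(\Sigma_--\gamma)} .\tag{20}$$

By Eqs. 17 and 19 and the Paley–Zygmund inequality, $\Pr\{Z\ge1/2\}\ge c/N$. By Eq. 20, $Z_\delta\le e^{-N(\Sigma_--2\gamma)}$ with overwhelming probability. So both events hold with probability at least $c'/N$.

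On their intersection, choose a maximal $\delta$-separated subset of the bounded set $\{x(h):h\text{ good}\}$, and let $n$ be its size. It divides that set into $n$ cells of diameter at most $2\delta$. The Cauchy–Schwarz inequality gives $Z^2\le nZ_\delta$. For large $N$, therefore,
$$n\ge n_N:=\big\lceil e^{N(\Sigma_--3\gamma)}\big\rceil .$$

**From probability $c'/N$ to overwhelming probability.** Define
$$\Psi(f)=\inf\ \max_{i\le n_N}\big[\,|F(x_i)|+d(DF(x_i))\,\big],$$
where the infimum is over all $\delta$-separated families of $n_N$ points. By Eq. 16 and the preceding step, $\Pr\{\Psi\le C_0\theta\}\ge c'/N$.

For unit vectors $e,e'$, the variables $e\cdot f(x)$ and $e\cdot Df(x)e'$ have variance at most $C/N$. A Cameron–Martin shift of $f$ of norm $r$ therefore changes $f$ and $Df$ by at most $Cr/\sqrt N$, simultaneously at all points. It changes $\Psi$ by at most $Cr/\sqrt N$ as well, however large $n_N$ is.

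Gaussian concentration shows first that the median of $\Psi$ is at most $C_0\theta+o(1)$. It then shows that $\Psi<(C_0+1)\theta$ with overwhelming probability.

**The perturbation.** On this event there are $n_N$ points $x_i$, at mutual distances at least $\delta$, and real matrices $E_i$, such that
$$|F(x_i)|+\|E_i\|\le(C_0+1)\theta$$
and each $DF(x_i)+E_i$ is stable. Let $\chi$ be a smooth function equal to 1 near 0 and vanishing on $[1/9,\infty)$. Set
$$p(x)=\sum_i\chi\big(|x-x_i|^2/\delta^2\big)\big[-F(x_i)+E_i(x-x_i)\big].$$
The terms have disjoint supports, so each $x_i$ is a stable equilibrium of $F+p$. The derivatives of $p$ up to order $k$ are bounded by $C_{k,\delta}\,\theta$, uniformly in $N$. Since $\theta$ can be taken arbitrarily small after $\delta<\delta_0$ has been fixed, this completes the proof of Theorem 1. ∎
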